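\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{applem}{Lemma}
\renewcommand{\theapplem}{A.\arabic{applem}}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large\bfseries On Turning Tests into Exact Change-Point Estimators for High-Dimensional Data\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
When the dimension grows and the sample size $n$ stays fixed, several distance-based methods both detect a change-point and locate it exactly. In this article, we show that the first property can force the second, whatever the method. Suppose that the coordinates are independent, that their likelihood ratios are uniformly bounded, and that $n\ge3$. If some permutation test of some fixed level below one has power tending to one over an arbitrary family of alternatives, then the same observations can be sorted into the two populations without error, with probability tending to one, even if their time order is lost. The converse also holds. The test is used as a black box, and any fixed error probability is reached with a number of calls polynomial in the dimension. Under the same assumptions, we also treat tests of any other kind (with at most twice the data), growing sample sizes and multiple change-points. For Gaussian data with arbitrary nonsingular covariance matrices and segments of length at least three, we get exact recovery from any similar test whose two error probabilities tend to zero. A counterexample shows that neither independence nor the bound on the likelihood ratios can simply be dropped.
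\end{quotation}

\section{Introduction}

Consider independent $d$-dimensional observations $\Z_1,\ldots,\Z_\tau\sim F_1$ and $\Z_{\tau+1},\ldots,\Z_n\sim F_2$, where $F_1$, $F_2$ and $\tau$ are unknown. One may ask whether there is a change, and one may ask where it is. The second question looks much harder. A test returns one bit and may pool all observations to get it. Finding $\tau$ exactly requires a correct decision about individual observations.

In the high dimension, low sample size (HDLSS) regime, where $n$ is fixed and $d\to\infty$, the known results do not show this difference. Ghoshal, Banerjee and Ghosh (2025) developed change-point methods from averages of pairwise distances, building on Matteson and James (2014) and Biswas and Ghosh (2014). Each of their four HDLSS theorems has two parts. One says that $\tau$ is found exactly with probability tending to one. The other says that, under the same condition on the signal, a permutation test has power tending to one, provided that a combinatorial condition on $n$, $\tau$ and the level holds. Very similar signal conditions give perfect classification (Hall, Marron and Neeman, 2005; Chan and Hall, 2009) and perfect clustering (Sarkar and Ghosh, 2020). These results rest on the concentration of particular distances. They leave open whether the problems themselves are equivalent.

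For a single known pair of product distributions with bounded likelihood ratios, the answer goes back to Kakutani (1948). All these problems are solvable exactly when the squared Hellinger distances of the coordinates have a divergent sum. That criterion fails for unknown distributions, since a mixture over the unknown parameters is no longer a product measure. Two examples show what is at stake.

\begin{example}\label{ex:1}
$F_1=\N(\mu,I_d)$ and $F_2=\N(\mu+\delta,I_d)$, where $\delta$ lies in a given bounded set. It may be sparse, or a matrix of low rank, or supported on a path in a graph. For many such sets the detection boundary is unknown. Is it also the boundary for exact location?
\end{example}

\begin{example}\label{ex:2}
The coordinates are independent Bernoulli variables with unknown parameters in $[0.1,0.9]$. We are given a program that runs a permutation test of level $0.05$ and reports only its decision. Its power tends to one for the changes of interest. Can the program be used to find $\tau$?
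\end{example}

Some general links between testing and location are available. Pilliat, Carpentier and Verzelen (2023) combine arbitrary local tests and locate a change up to the width of a window in which it is detected. Hore and Ramdas (2026a,b) build distribution-free confidence sets for $\tau$ from tests of exchangeability. Kim, Balakrishnan and Wasserman (2022) study the optimality of permutation tests in several models. To our knowledge, no earlier result derives exact recovery at a fixed sample size from the power of an arbitrary test.

We answer both questions in the affirmative. The article is organised as follows.

In Section~\ref{sec:method}, we take independent coordinates and consider tests that remain valid when each coordinate is permuted separately. From any such test of level $\alpha$ and type II error $\beta$, we construct an estimator that misses $\tau$ with probability at most $\beta+8\alpha^{c/n}$, for an absolute constant $c$. This says nothing when $\alpha=0.05$. In Section~\ref{sec:hd}, we show that high power can be converted into a very small level if the likelihood ratios of the coordinates are bounded. The two steps give our main result, Theorem~\ref{thm:main}: under these assumptions and for fixed $n\ge3$, a permutation test with power tending to one exists if and only if the observations can be clustered exactly. That section also deals with computation, Gaussian data, growing $n$ and the need for the assumptions. Section~\ref{sec:multiple} treats multiple change-points, and Section~\ref{sec:conclusion} lists some limitations. Proofs are in the Appendix.

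\section{The proposed method}\label{sec:method}

Let $\Z$ be the $n\times d$ matrix with rows $\Z_1,\ldots,\Z_n$, and write $[n]=\{1,\ldots,n\}$. The rows are always independent. In this section we assume only the following.
\begin{enumerate}
\item[(C1)] Each observation has independent coordinates.
\end{enumerate}
The coordinates need not be identically distributed or have any moments. They may take values in any standard Borel spaces, so a ``coordinate'' can be a known block of dependent variables.

For $C\subseteq[n]$, to \emph{shuffle} $C$ means to permute the entries in the rows $C$ uniformly at random, independently in each column. Let $Q_Cf(\Z)$ be the mean of $f$ after such a shuffle. A test $\phi$ with values in $[0,1]$, based on the rows $C$, is a \emph{columnwise test of level $\alpha$} if $Q_C\phi\le\alpha$ everywhere. Under (C1), it has size at most $\alpha$ when those rows are identically distributed. Shuffles of this kind are familiar from parallel analysis (Buja and Eyuboglu, 1992).

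By a \emph{permutation test of level $\alpha$} we mean the usual notion: a non-randomised test which, for every data set, rejects for at most a fraction $\alpha$ of the $n!$ orderings of the rows. Such a test is a columnwise test of level $\alpha$, and so is any level $\alpha$ test based on coordinatewise ranks. A columnwise test can be powerful at levels far below $1/n!$.

Let $\Pi$ be a family of at least two candidate partitions of $[n]$. For each $\pi\in\Pi$, call some pairs $\{C,C'\}$ of its classes \emph{tested}. If $\pi$ has two classes, they form its tested pair. For each tested pair, take any columnwise test $\phi_{C,C'}$ of level $\alpha>0$ based on the rows $C\cup C'$. Put
\[
Q_\pi=\prod_{C\in\pi}Q_C,\qquad r_\pi=\prod_{\{C,C'\}\text{ tested}}Q_CQ_{C'}\phi_{C,C'},
\]
where an empty product equals one. Thus $r_\pi$ is the chance that all tests reject after shuffles within the classes of $\pi$.

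Maximising $r_\pi$ does not work, because a strong signal makes it close to one for many wrong partitions. But shuffling within the true classes loses nothing, whereas shuffling within wrong classes uses up part of the signal. So we shuffle repeatedly, moving from one candidate to another, and measure how long the rejections last. For $\pi\ne\pi'$, define
\begin{equation}\label{eq:lambda}
\gamma(\pi,\pi')=\max\frac{|C\cap D|\,|C'\cap D|}{320\,|C\cup C'|^2},
\qquad
\lambda=\max_{\pi\in\Pi}\sum_{\pi'\ne\pi}\alpha^{\gamma(\pi,\pi')}.
\end{equation}
The first maximum is over the tested pairs $\{C,C'\}$ of either partition and the classes $D$ of the other, and is zero if there are none. For a collection of functions $f=(f_\pi)_{\pi\in\Pi}$, let $(Kf)_\pi=r_\pi\sum_{\pi'\ne\pi}Q_\pi f_{\pi'}$. Our estimator is
\begin{equation}\label{eq:estimator}
\widehat\pi=\underset{\pi\in\Pi}{\operatorname{argmax}}\ g_\pi(\Z),
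\qquad g=\sum_{k\ge0}(2\lambda)^{-k}K^kr .
\end{equation}

\begin{thm}\label{thm:level}
Assume {\rm(C1)}, and suppose that the rows are identically distributed within each class of some $\pi\in\Pi$. Let $\beta$ be the sum of $\E(1-\phi_{C,C'})$ over the tested pairs of $\pi$. Then, for all $n$ and $d$, we have the following results.
\begin{enumerate}
\item[$(a)$] $\P(\widehat\pi\ne\pi)\le\beta+2\lambda$.
\item[$(b)$] If $\Pi$ consists of the partitions into at most two intervals, the change-point, or its absence, is misidentified with probability at most $\beta+8\alpha^{1/(2560n)}$.
\item[$(c)$] If $\Pi$ consists of all partitions into at most two classes, then $\P(\widehat\pi\ne\pi)\le\beta+4n\,\alpha^{1/(2560n)}$.
\end{enumerate}
\end{thm}

The dimension does not appear in these bounds. The reason is that hypercontractive inequalities survive taking products, a principle used by Ahlswede and G\'acs (1976) to show that small sets spread under noise. The series in \eqref{eq:estimator} is modelled on the iteration of Rubio de Francia (1984).

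\section{Behaviour of the method in high dimensions}\label{sec:hd}

For fixed $n$, Theorem~\ref{thm:level} needs $\alpha\to0$, and no permutation test with positive power can achieve that. We now show how to obtain a small level from high power. Let $f_1^{(q)}$ and $f_2^{(q)}$ be the densities of the $q$-th marginals of $F_1$ and $F_2$ with respect to their sum. We use one of the following assumptions.
\begin{enumerate}
\item[(C2)] Under each of $F_1$ and $F_2$, with probability at least $1-\xi$, an observation $z$ satisfies $B^{-1}\le f_2^{(q)}(z^{(q)})/f_1^{(q)}(z^{(q)})\le B$ for all $q$.
\item[(C3)] The marginals are continuous distributions on $\R$, and for each $q$ their total variation distance is at most $1-\eta_0$, where $\eta_0>0$.
\end{enumerate}
Both say that no single coordinate settles the matter. Assumption (C2) holds with $\xi=0$ in Example~\ref{ex:2}, and for bounded shifts of logistic, Laplace or $t$ variables. Assumption (C3) will be used for rank tests. It covers, for instance, Gaussian marginals with bounded standardised shifts and bounded variance ratios.

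The idea is to edit the data, one column at a time, until the given test accepts, and to record how much editing was needed. Let $U$ be the uniform distribution on a product $O_1\times\cdots\times O_d$ of finite sets, and let $\A$ be a nonempty subset. Given a point $y$, we build a point $\tilde y\in\A$ as follows.
\begin{enumerate}
\item At step $q$, let $b_q$ be the density of the $q$-th coordinate under $U(\cdot\mid\A,\tilde y_1,\ldots,\tilde y_{q-1})$, with respect to the uniform distribution $u_q$ on $O_q$.
\item With probability $\min\{1,b_q(y_q)\}$, put $\tilde y_q=y_q$. Otherwise, draw $\tilde y_q$ with probabilities proportional to $(b_q-1)_+$.
\item Record $h_q=1-\int\sqrt{b_q}\,du_q$. The total \emph{cost} is $\Gamma=\sum_qh_q$.
\end{enumerate}
This is the sequential coupling of Marton (1986). Online editing of this kind was used by Etesami, Mahloujifar and Mahmoody (2020) to make concentration of measure algorithmic. Here the cost serves as a test statistic.

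\begin{lem}\label{lem:cost}
Suppose that $|O_q|\le M$ for all $q$. Let $\mu$ be any product distribution whose marginal densities with respect to the $u_q$ lie in $[\eta,1/\eta]$, and put $\kappa=8M\eta^{-3}$. Then, for every $x>0$,
\[
\P_{y\sim U}(\Gamma>x)\le U(\A)^{-1/2}e^{-x}
\qquad\text{and}\qquad
\P_{y\sim\mu}(\Gamma\le x)\le\mu(\A)^{1/2}e^{\kappa x/2}.
\]
\end{lem}

Since $\Gamma$ does not depend on $\mu$, one statistic works for all alternatives under which $\A$ is unlikely. This leads to the next theorem.

\begin{thm}\label{thm:power}
Assume {\rm(C1)} and {\rm(C2)}, and let $\beta,\varepsilon\in(0,1)$.
\begin{enumerate}
\item[$(a)$] From any permutation test of level $\alpha_0<1$, one can construct a columnwise test of level $(1-\alpha_0)^{-1/2}\beta^{c}$, where $c=1/(16\,n!\,B^{6n})$. Its type II error is at most $\beta^{1/4}+n\xi$ at every $(F_1,F_2,\tau)$ where that of the given test is at most $\beta$. For tests based on coordinatewise ranks, the same holds under {\rm(C3)} in place of {\rm(C2)}, with $\xi=0$ and some $c=c(n,\eta_0)>0$.
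\item[$(b)$] Consider any non-randomised rule that uses $n_1\ge0$ observations from $F_1$ and $n_2\ge0$ from $F_2$ to decide whether a further batch of $m$ observations comes from $F_1$ or from $F_2$. From it, one can construct a columnwise test of level $\sqrt2\,\varepsilon^{1/(32B^6)}$ for samples of sizes $n_1+m$ and $n_2+m$. Its type II error is at most $\varepsilon^{1/4}+2m\xi$ at every $(F_1,F_2)$ where the two error probabilities of the rule add up to at most $\varepsilon$.
\end{enumerate}
\end{thm}

We can now state the main result. A rule \emph{recovers the groups} if it returns the partition of the rows into those from $F_1$ and those from $F_2$.

\begin{thm}\label{thm:main}
Fix $n\ge3$. For each $d$, let $\mathcal P_d$ be any family of triples $(F_1,F_2,\tau)$ with $1\le\tau<n$, satisfying {\rm(C1)} and {\rm(C2)} with a fixed $B$ and $\xi=\xi_d\to0$. The following statements are equivalent, all limits being uniform over $\mathcal P_d$ as $d\to\infty$.
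\begin{enumerate}
\item[$(a)$] For some fixed $\alpha_0<1$, there are permutation tests of level $\alpha_0$ with power tending to one.
\item[$(b)$] There are columnwise tests with level tending to zero and power tending to one.
\item[$(c)$] There are rules that recover the groups with probability tending to one, in whatever order the rows are presented. In particular, they find $\tau$ exactly.
\item[$(d)$] There are statistics whose permutation $p$-value equals $2/\binom n\tau$ with probability tending to one.
\end{enumerate}
If the tests in $(a)$ are rank tests, then $(b)$--$(d)$ also follow under {\rm(C3)} with a fixed $\eta_0$ in place of {\rm(C2)}.
\end{thm}

So the regime is one of all or nothing. Take $\alpha_0=1-1/n!$. If we can rule out just one of the $n!$ orderings with vanishing error, then we can recover the groups. Part $(d)$ also shows how small the sample may be. For their statistic, Ghoshal et al.\ (2025) found numerically that $n=50$ meets their sufficient condition at level $0.05$. Under the assumptions of Theorem~\ref{thm:main}, once $(a)$ holds, a suitable statistic needs only $\binom n\tau\ge40$, as when $n=8$ and $\tau=4$.

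Part $(b)$ of Theorem~\ref{thm:power} covers two-sample tests that are valid only inside the model (take $n_2=0$) and classifiers (take $m=1$). It gives the following equivalence.

\begin{cor}\label{cor:four}
Let $\mathcal Q_d$ be families of pairs $(F_1,F_2)$ satisfying {\rm(C1)} and {\rm(C2)} with a fixed $B$ and $\xi_d\to0$. If one of the following problems can be solved with some fixed sample sizes and uniformly vanishing error, then so can all four:
\begin{enumerate}
\item[(i)] two-sample testing, with the size controlled only at the distributions $F_1$ occurring in $\mathcal Q_d$;
\item[(ii)] classifying a new observation from two training samples;
\item[(iii)] deciding between two neighbouring change-points;
\item[(iv)] recovering the two groups from $n\ge3$ unordered observations.
\end{enumerate}
\end{cor}

\subsection{Computation}

The averages in our constructions have $(n!)^d$ terms. They can be replaced by simulation.

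\begin{thm}\label{thm:time}
In the setting of Theorem~\ref{thm:main}, suppose that $(a)$ holds with a known bound $\beta_d\to0$ on the type II error, and fix $\epsilon>0$. Then a randomised algorithm recovers the groups with probability at least $1-\epsilon-o(1)$. It uses the test only through its decisions on rearrangements of $\Z$. The number of these calls and of other operations is $O(d^{C})$, where $C$ depends only on $n$ and $\epsilon$.
\end{thm}

So, in Example~\ref{ex:2}, a polynomial-time test yields a polynomial-time estimator with any fixed error probability.

\subsection{Gaussian data}

Gaussian likelihood ratios are unbounded. However, a Gaussian coordinate of known variance can be split into many independent pieces, each carrying little information. When the covariance matrices are unknown, (C1) fails, but rotations of the rows can take the place of shuffles.

\begin{thm}\label{thm:gauss}
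\begin{enumerate}
\item[$(a)$] Fix $n\ge3$, and let $\mathcal P_d$ be any family of triples with $F_1=\N(\mu,I_d)$ and $F_2=\N(\mu+\delta,I_d)$, where $\sup\|\delta\|<\infty$ for each $d$. Allow randomised rules. Then statements $(a)$, $(c)$ and $(d)$ of Theorem~\ref{thm:main} are each equivalent to the existence of tests, of any kind, whose power tends to one and whose size over all $\N(\mu,I_d)$ tends to zero.
\item[$(b)$] Let $F_1$ and $F_2$ be arbitrary nonsingular normal distributions, and let $3\le\tau\le n-3$. Let $\phi$ be a similar test of size $\alpha$; that is, it rejects with probability $\alpha$ whenever the rows share a nonsingular normal distribution. Then a rule constructed from $\phi$ recovers the groups, in any order of the rows, with probability at least $\E\phi-\omega_n(\alpha)$. The function $\omega_n$ depends only on $n$, and $\omega_n(\alpha)\to0$ as $\alpha\to0$.
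\end{enumerate}
\end{thm}

Part $(a)$ settles Example~\ref{ex:1}. No extra observation or signal is used, so for fixed $n$ the boundaries for detection and for recovery of the groups coincide, sharp constants included. Part $(b)$ allows changes in both the mean and the covariance matrix, and dependence of any strength.

\subsection{What if the sample size grows as well?}

The exponent in Theorem~\ref{thm:power}$(b)$ does not depend on the sample size. This gives a bound for all $n$ and $d$.

\begin{thm}\label{thm:growing}
Assume {\rm(C1)} and {\rm(C2)}, and put $c=10^{-5}B^{-6}$. Suppose that a non-randomised test of $F_1^{2m}$ against $F_1^m\times F_2^m$ has error probabilities adding up to at most $\varepsilon\in(0,1)$. There are rules, depending only on this test, $n$, $\varepsilon$ and $B$, such that whenever $\tau\ge2m$ and $n-\tau\ge m$,
\begin{enumerate}
\item[$(a)$] $\tau$ is found exactly with probability at least $1-17\varepsilon^{c/n}-n\xi$;
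\item[$(b)$] the groups are recovered from unordered rows with probability at least $1-9n\,\varepsilon^{c/n}-n\xi$.
\end{enumerate}
\end{thm}

Let $B$ be fixed and $n\xi\to0$. Exact location then follows from $\log(1/\varepsilon)\gg n$, and exact clustering from $\log(1/\varepsilon)\gg n\log n$. Neither order can be improved. To see this, take $n=5m$ and Bernoulli coordinates whose parameter changes from $1/3$ to $2/3$. Hoeffding's inequality gives a test with $\varepsilon=2e^{-md/18}$. On the other hand, each row is drawn from a component common to $F_1$ and $F_2$ with probability $(2/3)^d$. So exact location fails for bounded $d$, and exact clustering fails when $n(2/3)^d\to\infty$.

\subsection{Can the assumptions be removed?}

HDLSS results often assume only that most pairs of coordinates are nearly uncorrelated. That is not enough for Theorem~\ref{thm:main}.

\begin{thm}\label{thm:counter}
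There are families $\mathcal Q_d$ of pairs of distributions on $\{0,1\}^d$, under which any $\lfloor\sqrt d\rfloor-1$ coordinates are independent fair bits, such that the following hold for every fixed $n\ge5$ as $d\to\infty$.
\begin{enumerate}
\item[$(a)$] A permutation test of level $1/2$ has power tending to one for all $2\le\tau\le n-2$. Its rejection probability tends to zero under $F_1^n$ and $F_2^n$.
\item[$(b)$] For $2\le\tau\le n-3$, every estimator errs with probability at least $2^{-n-1}-o(1)$, for some pair in $\mathcal Q_d$ and one of the change-points $\tau$ and $\tau+1$.
\end{enumerate}
Statements $(a)$ and $(b)$ also hold for some families that satisfy {\rm(C1)} but not {\rm(C2)}.
\end{thm}

The first family satisfies (C2) with $B=1$. It also satisfies the moment and dependence assumptions (A1), (A2) and (A4) of Ghoshal et al.\ (2025), though not their conditions on the signal.

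\section{Multiple change-points}\label{sec:multiple}

Theorem~\ref{thm:level} allows any number of classes, so recursive segmentation is not needed.

\begin{thm}\label{thm:multiple}
Let $\mathcal Q_d$ be as in Corollary~\ref{cor:four}, and fix $m$ and $n$. Suppose that two-sample permutation tests of a fixed level below one, based on $m+m$ observations, have power tending to one uniformly over $\mathcal Q_d$. Assume {\rm(C1)} for all $n$ rows. Then there are rules for which the following hold with probability tending to one, uniformly, as $d\to\infty$.
\begin{enumerate}
\item[$(a)$] If all segments have length at least $m$, and the distributions of consecutive segments form pairs in $\mathcal Q_d$, then the number of change-points and all their positions are found exactly.
\item[$(b)$] If each distribution present occurs at least $m$ times, and any two of them form a pair in $\mathcal Q_d$ in some order, then the rows are partitioned exactly according to their distributions. Segments of length one are allowed.
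\end{enumerate}
\end{thm}

\section{Concluding remarks}\label{sec:conclusion}

For independent coordinates with bounded likelihood ratios, we have shown that testing, classification, exact location and clustering are all possible with a fixed number of observations as soon as one of them is. In such models, it is enough to study the power of a single two-sample test.

Our aim has been to establish this equivalence. The constants are poor, the degree of the polynomial in Theorem~\ref{thm:time} is large, and we have not studied the estimator numerically. Dependence among coordinates is covered only within known blocks and for Gaussian data. Theorem~\ref{thm:counter} shows that some structure is needed, but we do not know whether Theorem~\ref{thm:main} holds for Markov dependence or for independent blocks of unknown configuration. We also do not know whether a fixed level suffices in Theorem~\ref{thm:gauss}$(b)$.

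\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Ahlswede, R. and G\'acs, P. (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator. {\it Ann. Probab.}, 4:925--939.
\item Beckner, W. (1975). Inequalities in Fourier analysis. {\it Ann. Math.}, 102:159--182.
\item Biswas, M. and Ghosh, A. K. (2014). A nonparametric two-sample test applicable to high dimensional data. {\it J. Multivariate Anal.}, 123:160--171.
\item Buja, A. and Eyuboglu, N. (1992). Remarks on parallel analysis. {\it Multivariate Behav. Res.}, 27:509--540.
\item Chan, Y.-B. and Hall, P. (2009). Scale adjustments for classifiers in high-dimensional, low sample size settings. {\it Biometrika}, 96:469--478.
\item Diaconis, P. and Saloff-Coste, L. (1996). Logarithmic Sobolev inequalities for finite Markov chains. {\it Ann. Appl. Probab.}, 6:695--750.
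\item Etesami, O., Mahloujifar, S. and Mahmoody, M. (2020). Computational concentration of measure: optimal bounds, reductions, and more. In {\it Proc. ACM-SIAM Symposium on Discrete Algorithms}.
\item Ghoshal, S., Banerjee, B. and Ghosh, A. K. (2025). On high-dimensional change-point detection based on pairwise distances. arXiv:2511.10078.
\item Hall, P., Marron, J. S. and Neeman, A. (2005). Geometric representation of high dimension, low sample size data. {\it J. R. Stat. Soc. B}, 67:427--444.
\item Hore, R. and Ramdas, A. (2026a). Conformal changepoint localization. arXiv:2602.06267.
\item Hore, R. and Ramdas, A. (2026b). Changepoint localization via nested exchangeability tests: from point estimates to confidence intervals. arXiv:2611.07399.
\item Kakutani, S. (1948). On equivalence of infinite product measures. {\it Ann. Math.}, 49:214--224.
\item Kim, I., Balakrishnan, S. and Wasserman, L. (2022). Minimax optimality of permutation tests. {\it Ann. Statist.}, 50:225--251.
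\item Lee, T.-Y. and Yau, H.-T. (1998). Logarithmic Sobolev inequality for some models of random walks. {\it Ann. Probab.}, 26:1855--1873.
\item Lehmann, E. L. and Romano, J. P. (2005). {\it Testing Statistical Hypotheses}, 3rd edition. Springer.
\item Marton, K. (1986). A simple proof of the blowing-up lemma. {\it IEEE Trans. Inform. Theory}, 32:445--446.
\item Matteson, D. S. and James, N. A. (2014). A nonparametric approach for multiple change point analysis of multivariate data. {\it J. Amer. Statist. Assoc.}, 109:334--345.
\item Pilliat, E., Carpentier, A. and Verzelen, N. (2023). Optimal multiple change-point detection for high-dimensional data. {\it Electron. J. Stat.}, 17. arXiv:2011.07818.
\item Rubio de Francia, J. L. (1984). Factorization theory and $A_p$ weights. {\it Amer. J. Math.}, 106:533--547.
\item Salez, J. (2021). A sharp log-Sobolev inequality for the multislice. {\it Ann. H. Lebesgue}, 4. arXiv:2004.05833.
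\item Sarkar, S. and Ghosh, A. K. (2020). On perfect clustering of high dimension, low sample size data. {\it IEEE Trans. Pattern Anal. Mach. Intell.}, 42:2257--2272.
\end{list}}

\section{Appendix}

\subsection{Appendix A: Auxiliary results}

Norms and inner products refer to uniform or Haar probability measures.

\begin{applem}\label{lem:nested}
Let $S\subset T$ be a uniformly random nested pair of subsets, of given sizes, of a set with $N$ elements. Put $k=|T|-|S|\ge1$ and $1/p=1/2+k/(25N)$. Then
\[
\|\E[f(S)\mid T]\|_2\le\|f(S)\|_p\qquad\text{and}\qquad\|\E[f(T)\mid S]\|_2\le\|f(T)\|_p .
\]
\end{applem}

\begin{proof}
The second inequality follows from the first by taking complements. Let $t=|S|$. The case $t=0$ is trivial, so assume $\bar t=\min(t,N-t)\ge1$. On functions of subsets, let $L=\sum_{i<j}(I-\sigma_{ij})$, where $\sigma_{ij}$ exchanges the elements $i$ and $j$. We use two published results.
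\begin{itemize}
\item On subsets of size $t$, $\operatorname{Ent}(f^2)\le\rho\,\langle f,Lf\rangle/N$ with $\rho=(4/\log2)\log(N/\bar t)$ (Lee and Yau, 1998; in this form, Salez, 2021, Theorem~5).
\item This logarithmic Sobolev inequality implies $\|e^{-uL/N}f\|_2\le\|f\|_{1+e^{-4u/\rho}}$ for $u\ge0$ (Diaconis and Saloff-Coste, 1996, Theorem~3.5, and duality).
\end{itemize}
Let $J_s$ map a function of $s$-sets to a function of $(s+1)$-sets by averaging over subsets. It commutes with $L$, and counting neighbours gives
\[
J_s^*J_s=I-\frac{L}{(s+1)(N-s)} .
\]
Now $\E[f(S)\mid T]=J_{t+k-1}\cdots J_tf$. Decompose $f$ into eigenvectors of $L$ and use $1-y\le e^{-y}$ at each step. This gives $\|\E[f(S)\mid T]\|_2\le\|e^{-uL/N}f\|_2$, where
\[
2u=\sum_{s=t}^{t+k-1}\frac{N}{(s+1)(N-s)}\ge\sum_{j=1}^k\frac1{\bar t+j}
\ge\log\Big(1+\frac{k}{2\bar t}\Big)\ge\frac{k}{2N}\log\Big(1+\frac N{\bar t}\Big).
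\]
The last step uses concavity. Hence $v=4u/\rho\ge k/(6N)$. Finally,
$(1+e^{-v})^{-1}-\frac12=\frac12\tanh(v/2)\ge k/(25N)$.
\end{proof}

\begin{applem}\label{lem:hyper}
Let $C$ and $C'$ be disjoint, $N=|C\cup C'|$ and $D\subseteq C\cup C'$. Put $\gamma=|C\cap D||C'\cap D|/(320N^2)$ and $1/p=1/2+\gamma$. If $f=Q_CQ_{C'}f$, then $\|Q_Df\|_2\le\|f\|_p$ on every orbit of the shuffles of $C\cup C'$, for every $d$.
\end{applem}

\begin{proof}
We may assume $\gamma>0$ and $f\ge0$. First let $d=1$. Tag the $N$ entries and arrange them uniformly at random. Let $S$, $R$ and $T$ be the sets of tags in the rows $C$, $C\setminus D$ and $D$. Then $f$ is a function of $S$, and $Q_Df=\E[f(S)\mid R,T]$.

Put $a=|C'\cap D|/(25N)$, $b=|C\cap D|/(25N)$ and $1/p_1=1/2+a$. Given $R$, the pair $S\setminus R\subset T$ is a uniform nested pair in the complement of $R$. By Lemma~\ref{lem:nested},
\[
\|Q_Df\|_2\le\big\|\E[f^{p_1}\mid R]\big\|_{2/p_1}^{1/p_1}.
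\]
The pair $R\subset S$ is also a uniform nested pair. So $\E[\,\cdot\mid R]$, acting on functions of $S$, is a contraction from $L^{p_2}$ to $L^2$, where $1/p_2=1/2+b$. It is also a contraction on $L^1$. By Riesz--Thorin interpolation with weight $2-p_1$, it is a contraction from $L^s$ to $L^{2/p_1}$, where $1/s=p_1/2+(2-p_1)b$. Hence $\|Q_Df\|_2\le\|f\|_{p_1s}$, and $1/(p_1s)=1/2+2ab\ge1/2+\gamma$.

For general $d$, the operator is the $d$-fold tensor power of this one. For $p\le2$, a tensor product of contractions from $L^p$ to $L^2$ is again such a contraction (Beckner, 1975, Lemma~2).
\end{proof}

\begin{applem}\label{lem:series}
Let a compact group $G$ act on the sample space. For $\pi$ in a finite set $\Pi$, let $Q_\pi$ average over a closed subgroup $H_\pi$, and let $r_\pi$ be an $H_\pi$-invariant function with values in $[0,1]$. Suppose that, on every orbit of $G$,
\begin{equation}\label{eq:overlap}
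|\langle\sqrt{r_\pi}f,\sqrt{r_{\pi'}}f'\rangle|\le w(\pi,\pi')\|f\|_2\|f'\|_2\qquad(\pi\ne\pi')
\end{equation}
for all $H_\pi$-invariant $f$ and $H_{\pi'}$-invariant $f'$. Suppose also that $w$ is symmetric, with row sums at most $\lambda>0$. Define $\widehat\pi$ by \eqref{eq:estimator}. Let the law of $\Z$ be $H_\pi$-invariant and give no mass to sets that are null in every orbit; the latter is automatic for finite $G$. Then $\P(\widehat\pi\ne\pi)\le\E(1-r_\pi)+2\lambda$.
\end{applem}

\begin{proof}
Fix an orbit. On collections $f$ in which each $f_\pi$ is $H_\pi$-invariant, define $(\tilde Kf)_\pi=\sqrt{r_\pi}\sum_{\pi'\ne\pi}Q_\pi(\sqrt{r_{\pi'}}f_{\pi'})$. By \eqref{eq:overlap}, its $L^2$ norm is at most that of the matrix $w$, hence at most $\lambda$. Since $K^kr=\sqrt r\,\tilde K^k\sqrt r$, we get
\begin{equation}\label{eq:decay}
\|(K^kr)_\pi\|_2\le|\Pi|\,\lambda^k .
\end{equation}
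So $g$ is finite almost everywhere on each orbit, and therefore almost surely. Also, $g_\pi$ is $H_\pi$-invariant, $g\ge r$, and $Kg=2\lambda(g-r)\le2\lambda g$.

If $\widehat\pi\ne\pi$, then $\sum_{\pi'\ne\pi}g_{\pi'}\ge g_\pi$. Hence, where $r_\pi>0$,
\begin{equation}\label{eq:markov}
r_\pi\,Q_\pi\one\{\widehat\pi\ne\pi\}\le\frac{r_\pi\sum_{\pi'\ne\pi}Q_\pi g_{\pi'}}{g_\pi}=\frac{(Kg)_\pi}{g_\pi}\le2\lambda .
\end{equation}
Thus $Q_\pi\one\{\widehat\pi\ne\pi\}\le1-r_\pi+2\lambda$. Take expectations and use the invariance of the law.
\end{proof}

For $C\subseteq[n]$, let $V_C$ be the space of vectors in $\R^n$ that are supported on $C$ and have sum zero. Let $G_C=SO(V_C)$, acting as the identity on $V_C^\perp$.

\begin{applem}\label{lem:compact}
Let $\{C,C'\}$ be a partition of $[n]$, let $D$ meet both classes, and let $|C|,|C'|,|D|\ge3$. On $L^2(G_{[n]})$, let $P$ and $P'$ average over left translations by $H=G_C\times G_{C'}$ and $H'=G_D$. Then
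\[
\sup\Big\{\|P'P(\sqrt r f)\|_2:\ \|f\|_2\le1,\ 0\le r\le1,\ \textstyle\int r\le\alpha\Big\}\to0\quad\text{as }\alpha\to0 .
\]
\end{applem}

\begin{proof}
We first show that if $C$ and $D$ intersect and have at least three elements each, then $\mathfrak{so}(V_C)$ and $\mathfrak{so}(V_D)$ generate $\mathfrak{so}(V_{C\cup D})$. Write $v\wedge w=vw^\top-wv^\top$. For a unit vector $a$ and $v,w\perp a$, we have $[a\wedge v,a\wedge w]=-v\wedge w$. Since $V_{C\cup D}=V_C+V_D$, it is enough to find a unit vector $a\in V_C$ such that $a\wedge V_D$ lies in the generated algebra.

If $|C\cap D|\ge2$, take $a\in V_{C\cap D}$. If $C\cap D=\{i\}$, take unit vectors $a\in V_{C\setminus\{i\}}$ and $b\in V_{D\setminus\{i\}}$. Let $v$ be the basis vector $e_i$ minus the mean of the other basis vectors indexed by $C$, and define $w$ likewise from $D$. Then $\langle v,w\rangle=1$ and $[a\wedge v,b\wedge w]=-a\wedge b$. Moreover, $[a\wedge b,b\wedge w']=a\wedge w'$ for all $w'\in V_D$ orthogonal to $b$. This proves the claim.

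Apply the claim to $(C,D)$ and then to $(C\cup D,C')$. It follows that the connected groups $H$ and $H'$ generate $G_{[n]}$. So, for some $k$, the multiplication map $(H\times H')^k\to G_{[n]}$ has an image of positive measure. By Sard's theorem it has a regular point. Being analytic on a connected manifold, it is regular almost everywhere.

Hence $(PP')^k$ is convolution with an integrable function, which is a compact operator. Then $(PP'P)^k$ is compact, and so are the positive operator $PP'P$ and the operator $P'P$. If $\|f_j\|_2\le1$ and $\int r_j\to0$, then $\sqrt{r_j}f_j\to0$ weakly. A compact operator maps this sequence to one that tends to zero in norm.
\end{proof}

\subsection{Appendix B: Proofs of the results in the main text}

\begin{proof}[\bf Proof of Theorem~\ref{thm:level}]
$(a)$ We apply Lemma~\ref{lem:series}, with $G$ the group of all columnwise permutations and $H_\pi$ the subgroup preserving each class of $\pi$. By (C1), the law of $\Z$ is $H_\pi$-invariant for the true $\pi$. Also, $\E(1-r_\pi)\le\beta$.

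It remains to check \eqref{eq:overlap} with $w=\alpha^\gamma$, where $\gamma=\gamma(\pi,\pi')$. This is trivial if $\gamma=0$. Otherwise, by symmetry, let the maximum in \eqref{eq:lambda} be attained by a tested pair $\{C,C'\}$ of $\pi$ and a class of $\pi'$. Let $D$ be the intersection of that class with $C\cup C'$. Since $Q_D$ is an orthogonal projection that fixes $\sqrt{r_{\pi'}}f'$, the left side of \eqref{eq:overlap} is at most $\|Q_D(\sqrt{r_\pi}f)\|_2\|f'\|_2$.

On each orbit of the shuffles of $C\cup C'$, the mean of $r_\pi$ is at most $\alpha$. On such an orbit, Lemma~\ref{lem:hyper} and H\"older's inequality give
\[
\|Q_D(\sqrt{r_\pi}f)\|_2\le\|\sqrt{r_\pi}f\|_p\le\|\sqrt{r_\pi}\|_{1/\gamma}\|f\|_2\le\alpha^\gamma\|f\|_2,
\]
because $r_\pi^{1/(2\gamma)}\le r_\pi$. Squaring and averaging over these orbits proves \eqref{eq:overlap}.

$(b),(c)$ Write two distinct partitions as $\{S,S^c\}$ and $\{S',S'^c\}$, allowing an empty class, with $k=|S\triangle S'|\le n/2$. One of $S\cap S'$ and $S^c\cap S'^c$ has at least $n/4$ elements. One of $S\setminus S'$ and $S'\setminus S$ has at least $k/2$. These two sets lie in the same class of one partition and in different classes of the other. So $\gamma\ge k/(2560n)$.

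Put $y=\alpha^{1/(2560n)}$. In $(b)$, at most two candidates lie at each distance $k$ from a given one, so $\lambda\le2y/(1-y)\le4y$ if $y\le1/2$. In $(c)$, there are at most $\binom nk$, so $\lambda\le e^{ny}-1\le2ny$ if $ny\le1$. For larger $y$, the stated bounds exceed one.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:cost}]
At each step $b_q(\tilde y_q)>0$, so the construction is well defined and $\tilde y\in\A$. Each $h_q$ is a function of $\tilde y_1,\ldots,\tilde y_{q-1}$. Suppose that the coordinates of $y$ are independent with densities $m_q$. Given the past, $\tilde y_q$ then has density
\[
\nu_q=m_q\min(1,b_q)+w_q(b_q-1)_+,\qquad w_q=\frac{\int m_q(1-b_q)_+\,du_q}{\int(1-b_q)_+\,du_q},
\]
with $w_q=1$ if $b_q\equiv1$.

If $y\sim U$, then $\nu_q=b_q$. So $\tilde y\sim U(\cdot\mid\A)$ and $\prod_qb_q(\tilde y_q)=1/U(\A)$. The conditional mean of $b_q(\tilde y_q)^{-1/2}$ is $1-h_q$. Therefore
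\[
1=\E\prod_q\frac{b_q(\tilde y_q)^{-1/2}}{1-h_q}\ge U(\A)^{1/2}\,\E e^{\Gamma},
\]
and Markov's inequality gives the first bound.

Now let $y\sim\mu$. Since $\eta\le m_q\le1/\eta$, $w_q\le1/\eta$ and $b_q\le M$,
\[
\chi_q:=\int\frac{(\nu_q-m_q)^2}{m_q}\,du_q\le\eta^{-3}\int(b_q-1)^2du_q\le4M\eta^{-3}\int(\sqrt{b_q}-1)^2du_q=\kappa h_q .
\]
Let $\nu$ be the law of $\tilde y$. Summing over the coordinates from last to first gives
$\sum_{z\in\A}\nu(z)^2\mu(z)^{-1}\prod_q(1+\chi_q)^{-1}=1$.
By the Cauchy--Schwarz inequality,
\[
\nu(\Gamma\le x)^2\le\mu(\A)\sum_{z\in\A:\,\Gamma(z)\le x}\frac{\nu(z)^2}{\mu(z)}\le\mu(\A)\,e^{\kappa x}.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:power}]
$(a)$ Let $O_q$ be the set of rearrangements of the $q$-th column of $\Z$, and let $\A$ be the part of $\prod_qO_q$ where the given test accepts. This product is a union of orbits of the row permutations, so $U(\A)\ge1-\alpha_0$. Take $M=n!$, $\eta=B^{-2n}$ and $x=\log(1/\beta)/(2\kappa)$, and define $\phi(\Z)=\P(\Gamma>x\mid\Z)$. The first bound of Lemma~\ref{lem:cost} gives the stated level.

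Condition on the sets $O_q$. They determine whether all entries satisfy the bounds in (C2), and this fails with probability at most $n\xi$. When it holds, the columns are conditionally independent. An arrangement $(z_1,\ldots,z_n)$ of column $q$ has probability proportional to $\prod_{i>\tau}f_2^{(q)}(z_i)/f_1^{(q)}(z_i)$. Any two of these probabilities differ by a factor of at most $B^{2n}$, so Lemma~\ref{lem:cost} applies to the conditional law $\mu$. By Jensen's inequality, the type II error is at most
$n\xi+\beta^{1/2}e^{\kappa x/2}=n\xi+\beta^{1/4}$.

For a rank test, replace each column by its vector of ranks, and put $\phi=0$ if there are ties. Under (C3), all $n$ entries of a column come from a common component of the two marginals with probability at least $\eta_0^n$. So the density of the rank vector lies in $[\eta_0^n,n!]$, and we may take $\eta=\min(\eta_0^n,1/n!)$.

$(b)$ Let $X$ be the training data. Let $Y$ and $Y'$ be batches of $m$ rows from $F_1$ and $F_2$. Let $\A$ be the event that the rule fails to answer $F_1$ on $(X,Y)$ or fails to answer $F_2$ on $(X,Y')$. Then $\P(\A)\le\varepsilon$.

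Condition on $X$ and on the $md$ unordered pairs $\{Y_{iq},Y'_{iq}\}$. The possible orientations of these pairs form a product space with $M=2$. Reversing all pairs maps $\A^c$ into $\A$, so $U(\A)\ge1/2$. Outside an event of probability $2m\xi$, the conditional law is a product with $\eta=B^{-2}$, so that $\kappa=16B^6$. Now argue as in $(a)$, with $\varepsilon$ in place of $\beta$. The reversals form a subgroup of the columnwise permutations, so the result is a columnwise test of the stated level.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
$(a)\Rightarrow(b)$. This is Theorem~\ref{thm:power}$(a)$, under either (C2) or (C3). The remaining steps use neither assumption.

$(b)\Rightarrow(c)$. Let $\phi$ have level $\alpha_d\to0$. For a partition $\{C,C'\}$, apply $\phi$ once with the rows $C$ listed first and once with the rows $C'$ listed first. Let $\phi_{C,C'}$ be the larger value. This is a columnwise test of level $2\alpha_d$, and its power tends to one when $\{C,C'\}$ is the true partition. Apply Theorem~\ref{thm:level}$(c)$.

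$(c)\Rightarrow(d)$. Present the rows to the rule in a uniformly random order. Let $\pi^*$ be the partition that it returns with probability above $1/2$, if there is one. Then $\pi^*$ does not depend on the order of the rows. By Markov's inequality, it is the true partition with probability tending to one. Let the statistic be the indicator that $\pi^*$ consists of two intervals. When $\pi^*$ is correct, the statistic equals one for the observed ordering, and for exactly $2\,\tau!\,(n-\tau)!$ orderings in all.

$(d)\Rightarrow(a)$. Since $2/\binom n\tau\le2/3$, take $\alpha_0=2/3$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:four}]
A randomised rule with vanishing error may be replaced by its most likely answer. Problems (ii) and (iii) are the same. A solution of (i) or (ii) gives, by Theorem~\ref{thm:power}$(b)$, columnwise tests with vanishing errors for some fixed sample sizes $m_1$ and $m_2$. A solution of (iv) gives the same by Theorem~\ref{thm:main}.

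Such tests solve (i). Apply them to the first $m_1$ and the last $m_2$ of $m_1+m_2+1$ rows. Statement $(b)$ of Theorem~\ref{thm:main} then holds for $\tau\in\{m_1,m_1+1\}$, and statement $(c)$ solves (ii)--(iv).
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:time}]
\emph{The test.} Write $z_q=U(\A\mid\tilde y_1,\ldots,\tilde y_q)$, and let $x\to\infty$ be the threshold in the proof of Theorem~\ref{thm:power}$(a)$. At step $q$, for each $v\in O_q$, estimate $U(\A\mid\tilde y_1,\ldots,\tilde y_{q-1},v)$ from $d^9$ random completions. By Hoeffding's inequality, all estimates are within $d^{-4}$ of their targets with probability $1-o(1)$. Reject at once if their mean over $v$ is below $2/d$. Otherwise, divide them by their mean and use the result in place of $b_q$.

In the latter case $z_{q-1}\ge1/d$. So $b_q$ is estimated within $O(d^{-3})$, and $h_q$ within $O(d^{-3/2})$. The probability of editing $v$ into $v'\ne v$ is
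\[
\frac{(1-b_q(v))_+\,(b_q(v')-1)_+}{\sum_{v''}(b_q(v'')-1)_+}.
\]
This is a Lipschitz function of $b_q$, because each factor in the numerator is at most the denominator. Hence, for every input, the simulated and exact edits can be coupled to agree until the algorithm stops, with probability $1-o(1)$. Their costs then differ by $o(1)$.

An early rejection requires some $z_q<3/d$. When $y\sim U$, we have $\tilde y\sim U(\cdot\mid\A)$, so this has probability at most $3/\{d\,U(\A)\}$. Early rejection can only increase the power. Lemma~\ref{lem:cost}, applied at $x-1$ and $x+1$, now shows that the simulated test is a columnwise test with level tending to zero and power tending to one.

\emph{The estimator.} Let $\Pi$ be the family of partitions into two classes, and put $J=|\Pi|$. Let $\phi_{C,C'}$ reject if the simulated test rejects for either order of the two classes. For large $d$, the quantity in \eqref{eq:lambda} is below $\epsilon/8$. So we may use $\lambda=\epsilon/8$ in \eqref{eq:estimator}.

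Put $\gamma_0=1/(320n^2)$. By Lemma~\ref{lem:hyper} and interpolation with $L^\infty$, the operator $Q_\pi Q_{\pi'}$ is a contraction from $L^s$ to $L^{s(1+2\gamma_0)}$ for $\pi\ne\pi'$ and $s\ge2$. So $k_1=O(\log d)$ applications of $K$ lead from $L^2$ to $L^d$, at the cost of a factor $J^{k_1}$. An orbit has at most $(n!)^d$ points, so $\|\cdot\|_\infty\le n!\,\|\cdot\|_d$. With \eqref{eq:decay}, this gives
\[
\|(K^{k+k_1}r)_\pi\|_\infty\le n!\,J^{k_1+1}\lambda^k .
\]
The series for $g$ can therefore be cut after $O(\log d)$ terms, with error at most $1/16$.

Next, $(K^kr)_\pi(\Z)=(J-1)^k\,\E\prod_{j=0}^kr_{\pi_j}(X_j)$. Here $(\pi_0,X_0)=(\pi,\Z)$, the matrix $X_{j+1}$ is obtained by shuffling $X_j$ within the classes of $\pi_j$, and $\pi_{j+1}$ is uniform on $\Pi\setminus\{\pi_j\}$. This expectation is the probability of an event that can be simulated by running the test. The weights of the retained terms are polynomial in $d$. So polynomially many simulations give every $g_\pi(\Z)$ within $1/8$, with probability $1-o(1)$.

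For the true $\pi$, we have $g_\pi\ge r_\pi\ge1/2$ with probability $1-o(1)$. An error then requires $\sum_{\pi'\ne\pi}g_{\pi'}\ge g_\pi/2$. As in \eqref{eq:markov}, this has probability at most $8\lambda=\epsilon$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:gauss}]
$(a)$ Replace each entry $z$ by the $\ell$ pieces $z/\ell+\zeta_j-\bar\zeta$, where $\zeta_1,\ldots,\zeta_\ell$ are fresh independent $\N(0,1/\ell)$ variables. If $z\sim\N(\theta,1)$, the pieces are independent $\N(\theta/\ell,1/\ell)$ variables with sum $z$. The log-likelihood ratio of a piece $y$ of coordinate $q$ is $\delta_q(y-\mu_q/\ell)-\delta_q^2/(2\ell)$. If $\ell=\ell_d$ grows fast enough, the split data therefore satisfy (C1) and (C2), with $B=2$ and $\xi_d\to0$. We also require $\sup\|\delta\|/\sqrt\ell\to0$.

A permutation test for the original data is also one for the split data. So statement $(a)$ implies $(b)$ for the split data. That statement gives $(c)$, as well as a test with vanishing errors, for the original data. The implications $(c)\Rightarrow(d)\Rightarrow(a)$ need no assumptions.

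It remains to derive $(b)$ for the split data from an arbitrary test $\phi$ of size $\alpha_d\to0$ and power tending to one. Shuffle all rows of the split data and add up the pieces again. Given the shuffle, the entries are independent $\N(\mu_q+\delta_qw_{iq},1)$ variables, where $w_{iq}$ is the fraction of pieces that came from $F_2$. This fraction has mean $\bar w=1-\tau/n$ and variance at most $1/\ell$. The resulting law is thus within $\|\delta\|\sqrt{n/\ell}$, in total variation, of that of a sample from $\N(\mu+\bar w\delta,I_d)$. Hence $\E Q_{[n]}\phi\le\alpha_d'$ under every alternative, for some positive $\alpha_d'\to0$.

Now $\phi\,\one\{Q_{[n]}\phi\le\sqrt{\alpha_d'}\}$ is a columnwise test of level $\sqrt{\alpha_d'}$. By Markov's inequality, its power is at least that of $\phi$ minus $\sqrt{\alpha_d'}$.

$(b)$ Let $O(V_{[n]})$ act on $\Z$ by left multiplication. Under the null hypothesis, $(\sum_i\Z_i,\sum_i\Z_i\Z_i^\top)$ is sufficient and complete (Lehmann and Romano, 2005, Theorem~4.3.1). Given this statistic, $\Z$ is uniform on an orbit of $O(V_{[n]})$. So the orbit mean of $\phi$ equals $\alpha$ almost everywhere. Put $\phi=0$ on the exceptional orbits.

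Let $\Pi$ consist of the partitions $\pi=\{C,C'\}$ with $|C|,|C'|\ge3$. Take $G=G_{[n]}$ and $H_\pi=G_C\times G_{C'}$. Form $\phi_{C,C'}$ as in the proof of Theorem~\ref{thm:main}, and let $r_\pi$ be its mean over $H_\pi$. Row permutations belong to $O(V_{[n]})$, in which $G$ has index two. So $r_\pi$ has mean at most $4\alpha$ on each orbit of $G$.

If $\pi'\ne\pi$, some class of $\pi'$ meets both classes of $\pi$. Lemma~\ref{lem:compact} then gives \eqref{eq:overlap}, with a constant that depends only on $n$ and $\alpha$ and tends to zero with $\alpha$. For the true $\pi$, the law of $\Z$ is $H_\pi$-invariant and $\E r_\pi\ge\E\phi$. This law has a density with respect to Lebesgue measure, which is $G$-invariant. So Lemma~\ref{lem:series} applies and completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:growing}]
Theorem~\ref{thm:power}$(b)$, with $n_1=m$ and $n_2=0$, gives a columnwise test for samples of sizes $2m$ and $m$. For a partition $\{C,C'\}$, apply it to the first $2m$ rows of one class and the first $m$ rows of the other. Take the larger of the two possible values, counting a value as zero if the classes are too small. The resulting level $\alpha=2\sqrt2\,\varepsilon^{1/(32B^6)}$ satisfies $\alpha^{1/(2560n)}\le2\varepsilon^{c/n}$. For the true partition, $\beta\le\varepsilon^{1/4}+n\xi\le\varepsilon^{c/n}+n\xi$. Apply parts $(b)$ and $(c)$ of Theorem~\ref{thm:level}.
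\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:counter}]
Put $k=\lfloor\sqrt d/4\rfloor$ and $\Omega=[2k]\times\{0,1\}^{2k}$. Define the symmetric function $e\big((i,a),(j,a')\big)=a_j+a'_i\pmod2$. The parameter is a set $I\subset[2k]$ of size $k$, together with a binary matrix $(a_{ij})$ such that, for $i\ne j$,
\[
a_{ij}+a_{ji}\equiv0\ \text{ if }i,j\in I,\qquad a_{ij}+a_{ji}\equiv1\ \text{ if }i,j\notin I .
\]
Let $F_1$ and $F_2$ be uniform on the points $(i,a_{i\cdot})$ with $i\in I$ and $i\notin I$, respectively. With probability at least $1-n^2/k$, the $n$ sampled indices are distinct.

For $(a)$, reject when $e(\Z_1,\Z_2)=0$ and $e(\Z_{n-1},\Z_n)=1$. An ordering and its reverse cannot both be rejected, so the level is $1/2$. When the indices are distinct, the test rejects if $2\le\tau\le n-2$ and accepts if there is no change.

For $(b)$, draw the parameter uniformly at random. Let $E_\tau$ be the set of samples with distinct indices in which $e=0$ for all pairs among the first $\tau$ rows and $e=1$ for all pairs among the others. Constraints for different pairs of indices involve disjoint bits. So, given that the indices are distinct, the sample is uniform on $E_\tau$. Moreover,
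\[
|E_\tau\cap E_{\tau+1}|=2^{-\tau}|E_\tau|=2^{-(n-\tau-1)}|E_{\tau+1}| .
\]
The laws of the sample under $\tau$ and $\tau+1$ therefore have common mass at least $(1-n^2/k)2^{-n}$. This proves $(b)$.

Regarding $\Omega$ as the range of the first coordinate, with the other coordinates constant, gives families that satisfy (C1). To get the binary families, embed $\Omega$ in $\{0,1\}^{4k}$. Replace each bit by $\lfloor\sqrt d\rfloor$ bits, drawn uniformly subject to having that parity, and fill the remaining coordinates with fair bits. Any $\lfloor\sqrt d\rfloor-1$ coordinates are then independent and fair. This encoding does not depend on the parameter and can be inverted, so $(a)$ and $(b)$ are unchanged.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:multiple}]
Theorem~\ref{thm:power}$(a)$ gives columnwise tests for $m+m$ rows with level $\alpha_d\to0$ and power tending to one. For two classes, apply such a test to the first $m$ rows of each, in both orders, and take the larger value.

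In $(a)$, let $\Pi$ consist of the partitions into intervals of length at least $m$, and test adjacent intervals. In $(b)$, let $\Pi$ consist of all partitions with classes of size at least $m$, and test all pairs. There is nothing to prove if $|\Pi|=1$.

If $\pi\ne\pi'$, some two rows lie in the same class of one partition and in different classes of the other. In case $(a)$, these rows can be taken to be consecutive. In both cases the two classes form a tested pair, so $\gamma(\pi,\pi')\ge1/(320n^2)$. Since $\Pi$ does not depend on $d$, we have $\lambda\to0$. Also, $\beta\to0$ for the true partition. The result follows from Theorem~\ref{thm:level}$(a)$.
\end{proof}

\end{document}
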